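\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HYB}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\ST}{\textsf{ST}\xspace}
\newcommand{\WFT}{\textsf{WFT}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mask}{\operatorname{mask}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\title{A Time--Message Lower Bound for Private-Coin\\ Tree Construction in the \textsf{HYBRID} Model}
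\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \HYB model, the vertices of an $n$-vertex graph communicate over the input edges and, subject to a capacity, directly with vertices whose identifiers they have learned.
A well-formed tree (\WFT) is an overlay tree with constant degree and logarithmic diameter.
It can be built in the optimal $O(\log n)$ rounds with a number of messages that grows with the number of edges, or with $O(n\log n)$ messages in $O(\log^2 n)$ rounds.
Chang, Chen, and Mishra, and later Hiraoka, Kitamura, and Izumi, asked whether $O(\log n)$ rounds and $n\polylog n$ messages can be achieved together.

We prove that they cannot, when the vertices have private coins but no shared randomness and identifiers come from a range of size $n^{10}$.
For $\log^2 n\le k\le n^{c}$, where $c>0$ is a constant, constructing a \WFT or a spanning tree with $kn$ messages takes $\Omega((\log n/\log k)^{3/2})$ rounds.
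Thus $n\polylog n$ messages force $\Omega((\log n/\log\log n)^{3/2})$ rounds, and $O(\log n)$ rounds force $n\cdot2^{\Omega(\log^{1/3}n)}$ messages.
The bound holds for the standard capacity, and for all capacities up to $k$ times the maximum degree.
Messages may be arbitrary functions of the identifiers, so graph sketches are covered.

The hard graphs are built against the given algorithm by repeatedly deleting the edges that it finds too early.
An information argument shows that this process leaves enough edges to keep the graph connected.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A peer-to-peer system starts from whatever connections its participants happen to have, and its first task is to organize them into a network of small diameter.
The \HYB model describes this situation~\cite{AHKSS20,GHSW23}.
The input is a graph $G=(V,E)$ with $n$ vertices, each of which knows its own identifier (ID) and those of its neighbors.
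In a synchronous round, a vertex may send $\lambda$ messages of $O(\log n)$ bits over each incident edge.
It may also send $\gamma$ such messages to vertices whose IDs it has learned, and receive $\gamma$ of them.
These messages are called \emph{local} and \emph{global}, respectively.
Following~\cite{HKI26}, we write $(\lambda,\gamma)$-\HYB and call $(1,\log n)$ the \emph{standard capacity}.
The two basic outputs are a rooted spanning tree of $G$ (\ST) and a \emph{well-formed tree} (\WFT).
The latter is a rooted tree on $V$ of degree $O(1)$ and diameter $O(\log n)$ whose edges need not lie in $G$.

The round complexity of \WFT construction is settled.
A path requires $\Omega(\log n)$ rounds.
G\"otte et al.~\cite{GHSW23} attained $O(\log n)$ rounds with polylogarithmic global capacity, and Hiraoka, Kitamura, and Izumi~\cite{HKI26} attained this bound for both trees with the standard capacity.
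These algorithms communicate over every input edge.
Graph sketches~\cite{AGM12,KKT15} avoid that cost, and Chang, Chen, and Mishra~\cite{CCM25} used them to construct a \WFT with $O(n\log n)$ messages.
Their algorithm takes $O(\log^2 n)$ rounds, because it recomputes sketches after every merging phase.
Table~\ref{tab:related} lists these bounds.

\begin{table}[t]
\centering
\caption{Bounds for \WFT construction with private coins. Our lower bounds also hold for \ST. They assume IDs from $\{1,\ldots,n^{10}\}$, and $D$ denotes the maximum degree.}
\label{tab:related}
\small
\begin{tabular}{@{}llll@{}}
\hline
Reference & Rounds & Messages & Capacities\\
\hline
G\"otte et al.~\cite{GHSW23,CCM25} & $O(\log n)$ & grows with $|E|$ & $(1,\log^2n)$\\
Hiraoka et al.~\cite{HKI26} & $O(\log n)$ & grows with $|E|$ & $(1,\log n)$\\
Chang et al.~\cite{CCM25} & $O(\log^2 n)$ & $O(n\log n)$ & $(1,\log n)$\\
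\hline
\textbf{This paper} & $\Omega((\log n/\log\log n)^{3/2})$ & if $n\polylog n$ & $\le D\polylog n$\\
\textbf{This paper} & if $O(\log n)$ & $n\cdot2^{\Omega(\log^{1/3}n)}$ & $\le D\polylog n$\\
\hline
\end{tabular}
\end{table}

\subsection{Main results}

We address two open questions.
\begin{enumerate}
\item Can a \WFT be constructed in $O(\log n)$ rounds with $n\polylog n$ messages, using the standard capacity or global capacity $O(\log^2n)$? This was asked in~\cite[\S1.2.2]{CCM25}, and the standard-capacity case is raised again in~\cite{HKI26}.
\item Is this possible in the \textsf{P2P-CONGEST} model, where a vertex may send and receive $O(D\log n)$ messages per round and $D$ is the maximum degree of $G$? This was asked in~\cite[\S1.2.3]{CCM25}.
\end{enumerate}
The algorithms of Table~\ref{tab:related} use only private coins and accept any IDs of $O(\log n)$ bits.
In that setting, the answer to both questions is no.

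\begin{theorem}
\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all integers $k$ with $\log^2n\le k\le n^c$.
Consider an algorithm with private coins in $(\lambda,\gamma)$-\HYB, where $\lambda,\gamma\le kD$ and $D$ is the maximum degree of the input.
Suppose that on every connected $n$-vertex graph with IDs from $\{1,\ldots,n^{10}\}$, with probability at least $1/2$, it constructs an \ST or a \WFT within $T$ rounds and $kn$ messages.
Then
\[
T\ge c\left(\frac{\log n}{\log k}\right)^{3/2}.
\]
\end{theorem}

The vertices may know $n$ and $D$, and local computation is unrestricted.
The theorem also covers minimum spanning trees, since it holds on unweighted graphs.
Substituting $k=\polylog n$, or solving for $k$ when $T=O(\log n)$, gives the following.

\begin{corollary}
\label{cor:main}
Assume private coins, IDs from $\{1,\ldots,n^{10}\}$, and capacities at most $D\polylog n$.
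Constructing an \ST or a \WFT with $n\polylog n$ messages takes $\Omega((\log n/\log\log n)^{3/2})$ rounds.
Constructing either in $O(\log n)$ rounds takes $n\cdot2^{\Omega(\log^{1/3}n)}$ messages.
\end{corollary}

We make no claim about algorithms that are given shared randomness at the start.

\subsection{Technical overview}

\subsubsection{Overall approach}
A set of vertices can find an outgoing edge by adding up sketches computed from one random seed.
Two sets that have not yet communicated have no common seed, so the sketches they prepared in advance cannot be added.
We show that no algorithm can avoid the resulting delay.

The hard graph is a $K$-ary tree of large random graphs, called \emph{blobs}, with $K=k^{O(1)}$ and depth $L=\Theta(\log n/\log k)$.
Each blob is joined to its parent by a small \emph{bundle} of edges, which look like internal edges to their endpoints.
A blob cannot find this bundle while the bundles of its $K$ children are unaccounted for.
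Once the children make contact, the news needs $\Omega(h)$ rounds to reach a substantial part of a blob, where $h=\Theta(\sqrt{\log n/\log k})$.
The delays add up to $\Omega(Lh)$.

\subsubsection{Inserting edges without changing the transcript}
We first need to show that a blob learns little about its outgoing edges from few messages.
Every edge is known to both endpoints, so the inputs of the vertices are dependent, and sketches exploit exactly this dependence.
We prove instead that most outgoing edges could be \emph{added} to a blob without changing what its vertices say.
The endpoint compensates for the new edge by changing a few internal edges.
Their other endpoints compensate in turn, and so on along a tree of depth $h$.
All these trees end in the same $k^{O(1)}$ vertices, and only the messages of those vertices must be paid for (Lemma~\ref{lem:insertion}).
The failure probabilities add up over the $h$ levels of the tree rather than over its nodes.

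\subsubsection{Pruning the bundles}
On a fixed input distribution, a hard-wired seed is as good as shared randomness.
We therefore let the distribution depend on the algorithm.
We start with a random bundle and, level by level, delete every edge that the algorithm is likely to find too early.
What remains is hard by definition, and the task is to show that something remains.

Suppose that nothing does.
Give Alice the union of two random bundles without telling her which edge belongs to which.
Bob plays one child attached by the first bundle, and Alice simulates everything else, with the second bundle leading to the parent.
By repeated simulation she can carry out the deletions, and so she separates the two bundles.
As the coins are private, one child among $K$ has almost no influence on which edges are found.
Bob can therefore use the \emph{same} coins in all simulations at one level, and then he reveals too little for Alice to succeed.

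\subsection{Further related work}

Dufoulon et al.~\cite{DMMP24} and Chang et al.~\cite{CCM25} construct overlays with $n\polylog n$ messages in a gossip model, the latter in $O(\log n)$ rounds.
There a vertex may answer any number of requests in one round, so Theorem~\ref{thm:main} does not apply.
Without global communication, algorithms that trade rounds against messages appear in~\cite{GK18,GP18,IKM26}.
Message lower bounds with known neighbor IDs include those for comparison-based broadcast~\cite{AGPV90} and for spanners~\cite{Rob21}.
They do not constrain sketch-based tree construction.

Several of our tools have precedents.
The weakness of private coins for simultaneous messages goes back to~\cite{NS96,BK97}, and private-coin graph sketches are studied in~\cite{HKTZZ19}.
Lower bounds for one-round sketches handle shared edges by placing their second endpoints in a small set of vertices~\cite{NY19,RT26}.
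Our trees play a similar role in a graph whose degrees are too small for such a set to be adjacent to everything.
Extracting elements one after another from a single message is the idea of Kapralov et al.~\cite{KNPWWY17}.
Lemma~\ref{lem:planting} is a second-moment calculation for planted spread sets in the manner of~\cite{MNSZ22}, and the two-column array of Lemma~\ref{lem:dilution} is the device of Steinke and Zakynthinou~\cite{SZ20}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{Model}
Let $N\coloneqq n^{10}$ and $[N]\coloneqq\{1,\ldots,N\}$.
We identify a vertex with its ID.
A vertex $w$ starts with its ID, its neighbor set $\Gamma(w)$, and its own independent coins.
We strengthen the model by allowing a global message to be addressed to any number in $[N]$.
The message is lost if there is no such vertex.
If more than $\gamma$ global messages are addressed to a vertex in a round, the model delivers an arbitrary $\gamma$ of them, and we choose the lexicographically smallest.
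In the output, each non-root vertex knows its parent.

Fix an algorithm as in Theorem~\ref{thm:main}.
We append a last round $T+1$ in which each vertex sends a message to its parent.
A successful execution then sends at most $(k+1)n$ messages and sends a message across every cut.

\paragraph*{Parameters}
Logarithms are to base two. The exponents below are not optimized. Put
\[
\eta\coloneqq k^{-10},\qquad t\coloneqq k^{76},\qquad K_1\coloneqq t^{10},\qquad K_2\coloneqq t^{510},\qquad K\coloneqq K_1K_2 .
\]
Let $h$ be the largest integer with $K^{20(h+1)^2}\le n$, and put
\[
L\coloneqq\Bigl\lfloor\frac{\log n}{4\log K}\Bigr\rfloor,\qquad
\Delta\coloneqq\lfloor h/100\rfloor,\qquad
\tau_\ell\coloneqq\ell\Delta,\qquad
D\coloneqq\lceil n^{3/h}\rceil .
\]
We choose $c$ small enough that $h\ge1000$, so $K\le n^{10^{-7}}$.
Note that $h,L\le\log n\le\sqrt k$, that $\tau_{L+1}\le k$, and that $\tau_L=\Omega((\log n/\log k)^{3/2})$.
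We will prove $T\ge\tau_L$.
All our input graphs have $n$ vertices and maximum degree exactly $D\ge k$, so $\lambda,\gamma\le D^2$.
When we run the algorithm on part of a graph, we keep these values of $n,D,\lambda,\gamma$.
Only the first $k$ rounds are ever considered.

\paragraph*{Random IDs and links}
A \emph{fresh} ID is uniform in $[N]$ and independent of all earlier choices.
A \emph{link} is an element of $\Lambda\coloneqq[N]^2$, and its entries are its \emph{lower} and \emph{upper} ID.
No experiment below involves more than $n^2$ IDs, and two of them coincide with probability $O(n^{-6})$.
We disregard this event, which adds $O(n^{-6})$ to error probabilities and $o(1)$ to information bounds.

\begin{definition}[Spread set]
A random set $A$ of links is \emph{$x$-spread} if $|A|\le x$ always and $\Pr[S\subseteq A]\le(x/|\Lambda|)^{|S|}$ for every $S\subseteq\Lambda$.
\end{definition}

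Any random subset of $t$ fresh links is $t$-spread, however it is selected.
Conditioning on an event of probability at least $1/2$ at most doubles the parameter.
For a union of independent sets, the parameters add.

\paragraph*{Information}
We use the chain rules, Pinsker's inequality, the bound $H_2(p)\le2\sqrt p$ on binary entropy, and the two variational inequalities
\begin{align}
I(X;Y\mid Z)&\le\E\log\frac{P(Y\mid X,Z)}{Q(Y\mid Z)}&&\text{for every conditional law }Q,\label{eq:ref}\\
\E_P\log g&\le\KL(P\|Q)+\log\E_Qg&&\text{for every }g>0.\label{eq:dv}
\end{align}

\section{Hidden edges in a random blob}
\label{sec:blob}

\subsection{Useful tools}
The three lemmas of this subsection are proved in Appendix~\ref{app:tools}.
To \emph{plant} a set $A$ of links in a list $U\in\Lambda^m$ means to put its elements at uniformly random distinct positions and fresh links at all other positions.
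We write $U^\circ$ for a list of $m$ fresh links.

\begin{lemma}[Planting]
\label{lem:planting}
Let $A$ be $x$-spread and planted in $U\in\Lambda^m$, where $m\ge2x$. Put $\xi\coloneqq2x^2/m$.
\begin{enumerate}
\item $\KL(U\|U^\circ)\le2\xi$.
\item Let $\xi\le1$, let $\mathcal E$ be an event determined before the planting, and let $g:\Lambda^m\to[0,1]$. Then $|\E[1_{\mathcal E}\,g(U)]-\Pr[\mathcal E]\,\E g(U^\circ)|\le\sqrt{2\xi}$.
\item Let $\xi\le1$, and let $g_1,\ldots,g_m:\Lambda^m\to[0,1]$ satisfy $\sum_i\E g_i(U^\circ)\le\varphi m$. Then the sum of $g_i(U)$ over the positions $i$ of $A$ has expectation at most $3x\sqrt\varphi$.
\end{enumerate}
\end{lemma}

An \emph{$m$-array} for $A$ is obtained by planting $A$ in $U\in\Lambda^m$, pairing each $U_i$ with a further fresh link, and ordering each pair at random.
Its entries outside $A$ are its \emph{fillers}.

\begin{lemma}[Dilution]
\label{lem:dilution}
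Let $A$ be $x$-spread, let $V$ be an $m$-array for $A$ with $m\ge2x$, and let $\sigma$ be independent of $V$ given $A$.
Then $I(A;\sigma)\le O(\log n)\cdot\bigl(I(A;\sigma\mid V)+x^2/m\bigr)$.
\end{lemma}

\begin{lemma}
\label{lem:cube}
Let $X$ be a random element of a set $S\subseteq\{0,1\}^{d'}$, and let $\beta$ be its divergence from the uniform law on $\{0,1\}^{d'}$.
Let $n_j(y)$ count the elements of $S$ that agree with $y$ in the first $j$ coordinates, and let $X^{j}$ be $X$ with coordinate $j$ flipped.
Then
\[
\sum_{j}\E\Bigl[1-\min\Bigl\{1,\frac{n_j(X^{j})}{n_j(X)}\Bigr\}\Bigr]\le8\sqrt{\beta d'}.
\]
\end{lemma}

\subsection{Blobs and inspections}
\label{subsec:inspection}

\begin{definition}[Blob]
A \emph{blob} has $s=b^{h+1}$ vertices, where $b$ is an integer and $\sqrt n\le s\le n$.
The vertices are distributed uniformly at random into \emph{clusters} of size $b$, indexed by $[b]^h$.
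Two clusters are adjacent if their indices differ in exactly one coordinate.
Each pair of vertices in adjacent clusters is an edge according to an independent fair \emph{edge bit}.
At most $sn^{-1/3}$ vertices are \emph{special}: their IDs are prescribed, and each may have one neighbor outside the blob.
The other vertices are \emph{ordinary}: they have fresh IDs and no outside neighbor.
\end{definition}

By the choice of $h$, we have $b\ge K^{10(h+1)}$.
Degrees in a blob are at most $hb^2+1<D$.
Except with probability $O(n^2(3/4)^b)$, any two vertices of a cluster have a common neighbor and any two adjacent clusters are joined by an edge, so the blob is connected.

An \emph{inspection} of one or more blobs is performed by a deterministic coordinator.
It knows some \emph{public data} $\cP$, which include the IDs, clusters, and coins of the vertices of these blobs.
It does not know their edge bits, nor a set $A$ of \emph{hidden links}.
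A hidden link gives each of its endpoints the other endpoint as an outside neighbor, in every blob that contains the former.
All other outside neighbors are public.
We require the edge bits to be independent of $(\cP,A)$.
The coordinator adaptively performs operations of two kinds, which are recorded in a transcript $\Pi$.
\begin{itemize}
\item It \emph{asks} a vertex a question. The answer has a fixed length and is a fixed function of that vertex's ID, neighbor set, coins, and questions so far.
\item It \emph{opens} a vertex $w$ and learns $\Gamma(w)$. An opened vertex is not asked again.
\end{itemize}
Each inspected blob has a parameter $\varepsilon\in\{\eta,t^{-120}\}$, and we put
\[
\kappa\coloneqq k^{16}/\varepsilon,\qquad d\coloneqq k^{18}/\varepsilon^3,\qquad B(\varepsilon)\coloneqq\kappa d .
\]
Thus $B(\eta)=t/k^2$ and $B(t^{-120})\le t^{481}$.
We always require that the questions and answers of each vertex total at most $\kappa$ bits.
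The inspection is \emph{light} on the blob if, in addition, it never opens more than $2\varepsilon s/k$ of its vertices.

The coordinator can simulate the algorithm on a blob.
It uses one question to deliver a message, one to fetch a message, and one per vertex and round to learn that no more messages follow.
It opens a vertex that would need more than $k^{15}/\varepsilon$ questions and then simulates that vertex itself.
If it stops after $k^{14}s$ questions, it opens at most $\varepsilon s/k$ vertices in this way.
This \emph{standard simulation} covers up to $k$ rounds of any execution for as long as at most $k^{13}s$ messages have been sent.

\subsection{Edge insertion}

A \emph{port} of a blob is a pair $(v,u)$, where $v$ is a vertex of the blob and $u$ is an ID outside the blob and outside $\Gamma(v)$.
A link that is not present defines a port in each blob containing one of its endpoints.

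\begin{lemma}[Insertion]
\label{lem:insertion}
There is a randomized rule that, given the instance and the transcript of an inspection, marks ports as \emph{free}, with the following properties.
\begin{enumerate}
\item Let the inspection be light on a blob. Let $\mathcal U$ be a list of at least $\sqrt n/4$ independent uniform IDs, independent of the IDs, clusters, edge bits, and coins of that blob. The inspection may depend on $\mathcal U$. If a vertex $v$ of the blob and $u\in\mathcal U$ are then chosen uniformly, $(v,u)$ is free with probability at least $1-\varepsilon$.
\item Let at most $K$ blobs be inspected, and let $B$ be the sum of their values $B(\varepsilon)$. Suppose that $\cP$ determines a set $U\supseteq A$ of at most $\mu\le K$ links with distinct endpoints. Call a link of $U\setminus A$ free if all its ports are free. If the expected number of non-free links in $U\setminus A$ is at most $\varphi\mu$, then
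\[
I(A;\Pi\mid\cP)\le B+2\mu\sqrt\varphi+1 .
\]
\end{enumerate}
\end{lemma}

\paragraph*{The marking rule}
For a vertex $w$, let $F_w$ be the family of all subsets of $[N]$ that, as the neighbor set of $w$, would produce the behavior recorded in $\Pi$.
If $w$ was opened, $F_w$ contains only the revealed set.
For $z\in[N]$ and $\Phi\subseteq[N]$, define
\[
\mask_w(z,\Phi)\coloneqq\min\left\{1,\
\frac{|\{S\subseteq\Phi:\Gamma(w)\sd S\sd\{z\}\in F_w\}|}{|\{S\subseteq\Phi:\Gamma(w)\sd S\in F_w\}|}\right\}.
\]
This measures how well changes within $\Phi$ can hide a change at $z$.

In each blob, choose a uniform cluster $c^*$ and $d$ independent uniform vertices of $c^*$, the \emph{sinks}.
For a port $(v,u)$ and $0\le i\le h$, let $c_i$ be the cluster that takes its first $i$ coordinates from $c^*$ and the others from the cluster of $v$.
Each port gets its own random tree, with root $v$ at depth $0$.
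A node at depth $i\le h-2$ has $d$ ordered children, independent and uniform in $c_{i+1}$.
A node at depth $h-1$ has the sinks as its children.
Each non-sink node $w$ draws a uniform \emph{cutoff} $j(w)\in[d]$.

We mark the tree bottom-up.
A sink is free if it was not opened.
For any other node $w$, let $\Phi_j(w)$ be the set of its free children of index greater than $j$.
Let $z$ be its parent, or $z=u$ if $w$ is the root.
Then $w$ is free with probability $\mask_w(z,\Phi_{j(w)}(w))$.
The port is free if the root is.

A family of trees in a blob is \emph{proper} if $c_0,\ldots,c_h$ are distinct for each tree, and all nodes are distinct vertices, each sink being counted once.
Each tree edge then has its own edge bit.
For at most $K$ trees whose roots are distinct, or independent and uniform, properness fails with probability at most $(K^{2h+2}+Kh)/b\le K^{-6}$.

\paragraph*{A symmetry}
Fix a proper family with its cutoffs, a transcript $\pi$, and the whole instance except the bits of the tree edges.
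Call a subtree \emph{consistent} if $\Gamma(w')\in F_{w'}$ for its non-sink nodes $w'$, and its edges to opened sinks have the bits revealed in $\pi$.
We impose no condition on the answers of the sinks.
Let $W_w(a)$ be the probability, over the edge bits below $w$ and the marking, that the subtree of $w$ is consistent and $w$ is free, when the edge to its parent has bit $a$.
For the root, $a$ says whether $u$ is added to $\Gamma(v)$.
We claim that
\begin{equation}
\label{eq:sym}
W_w(0)=W_w(1).
\end{equation}
For a sink, both sides are $1$ or both are $0$.
For another node, fix which children are free, and fix the bits of its child edges outside $\Phi_{j(w)}(w)$.
By induction, all assignments to the remaining child edges receive the same weight from the subtrees below.
Let $n_a$ of these assignments satisfy $\Gamma(w)\in F_w$ when the parent bit is $a$.
Each makes $w$ free with probability $\min\{1,n_{1-a}/n_a\}$.
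Together they contribute $\min\{n_0,n_1\}$ times the common weight, for either value of $a$.
This proves~\eqref{eq:sym}.

\begin{proof}[Proof of Lemma~\ref{lem:insertion}(2)]
For $S\subseteq U$, let $Q_S$ be the law of the transcript when the hidden links are $S$ and the sinks answer questions with uniformly random strings.
Openings remain truthful.
This law depends only on $\cP$ and $S$.

Let $J$ be the set of free links of $U\setminus A$ if their trees, together with those of the other links of $U\setminus A$, are proper in all blobs.
Otherwise let $J\coloneqq\emptyset$.
We claim that, given $\cP$ and $A$,
\begin{equation}
\label{eq:transport}
\Pr[\Pi=\pi,\ J=J_0]\le2^{B}\,Q_{A\cup J_0}(\pi).
\end{equation}
For $J_0=\emptyset$ this holds because the sinks answer with at most $B$ bits in total.
Otherwise, fix proper trees and all other edge bits.
The left side is then at most a product with one factor per tree, times an indicator that everything outside the trees, except the answers of the sinks, agrees with $\pi$.
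A tree of a link in $J_0$ contributes $W_v(0)$, and any other tree contributes its probability of being consistent.
By~\eqref{eq:sym}, $W_v(0)=W_v(1)$, which is at most the probability that the tree is consistent when the link is present.
After this replacement, the product is at most $2^B$ times the conditional probability of $\pi$ under $Q_{A\cup J_0}$.
Averaging gives~\eqref{eq:transport}.

Let $O\coloneqq U\setminus(A\cup J)$.
Apply~\eqref{eq:ref} to $(\Pi,O)$, with the reference law that draws $O$ from its law given $\cP$ and then draws $\Pi$ from $Q_{U\setminus O}$.
This gives $I(A;\Pi\mid\cP)\le B+H(O\mid\cP)$.
Describe $O$ by $\mu$ indicator bits.
Since $\E|O|\le(\varphi+K^{-5})\mu$, we get $H(O\mid\cP)\le2\mu\sqrt{\varphi+K^{-5}}\le2\mu\sqrt\varphi+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insertion}(1)]
Every node of the tree is a uniform vertex of the blob, independent of the inspection.
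It is therefore opened with probability at most $2\varepsilon/k$.
Let $\rho_i$ be the probability that a given node at depth $i$ is free, so $\rho_h\ge1-2\varepsilon/k$.
For a node $w$ at depth $i<h$ with children $z_1,\ldots,z_d$ and cutoff $j$, put
\[
\alpha_i\coloneqq\E\,\mask_w(z_j,\Phi_j(w)).
\]

\emph{Step 1: $\alpha_i\ge\rho_{i+1}-15\varepsilon/k$.}
Take $d$ trees with independent uniform roots, so that there are $d^{i+1}$ nodes at depth $i$.
Suppose that they are proper.
Fix the trees, the cutoffs at depths greater than $i$, and the whole instance except the bits of the tree edges below depth $i$.
Call an edge between depths $i$ and $i+1$ \emph{loose} if it joins an unopened node to a free child.
Let $\Psi$ record the marks at depth $i+1$ and the bits of the non-loose edges between these two depths.

Compare the real experiment with a second one, in which the sinks and the nodes at depth $i$ answer questions uniformly at random.
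Every outcome has real probability at most $2^{2\kappa d^{i+1}}$ times its probability in the second experiment.
In the second experiment, the loose bits are independent and uniform given $(\Pi,\Psi)$.
Indeed, the bit $a$ of a loose edge to a child $z$ enters the probability of $(\Pi,\Psi)$ only through the factor $W_z(a)$, which is constant by~\eqref{eq:sym}.
By the chain rule, the real conditional law of the loose bits has expected divergence at most $2\kappa d^{i+1}$ from uniform.
Divergence from a product law is superadditive.
So the vector $X_w$ of loose bits at $w$ has expected conditional divergence at most $2\kappa$, on average over $w$.

Given $(\Pi,\Psi)$, the vector $X_w$ lies in the set $S$ of assignments for which $\Gamma(w)\in F_w$.
For a loose edge to $z_j$, the value $\mask_w(z_j,\Phi_j(w))$ is the minimum that appears in Lemma~\ref{lem:cube}.
The cutoff $j$ is uniform and independent of all this, and edge $j$ is loose with probability at least $\rho_{i+1}-2\varepsilon/k$.
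Lemma~\ref{lem:cube} and concavity give
\[
\alpha_i\ge\rho_{i+1}-2\varepsilon/k-8\sqrt{2\kappa/d}-K^{-6}\ge\rho_{i+1}-15\varepsilon/k .
\]

\emph{Step 2: $\rho_i\ge\alpha_i-K^{-6}$ for $1\le i<h$.}
Fix the instance, the transcript, the clusters $c_0,\ldots,c_h$, and $w$, $j$, and $\Phi_j(w)$.
The parent of $w$ is still uniform in $c_{i-1}$, and $z_j$ is still uniform in $c_{i+1}$.
It suffices to compare the averages of the function $\mask_w(\cdot,\Phi_j(w))$ over these two clusters.

We do so for all functions that could arise.
Given the ID, the coins, and the neighbor set of $w$, there are at most $2^{\kappa+2}$ possibilities for $F_w$ and $(N+1)^d$ for $\Phi_j(w)$.
This gives at most $2^K$ functions with values in $[0,1]$.
Suppose that the clusters $c_0,\ldots,c_h$ are distinct, which fails with probability at most $h/b$.
Given these data of $w$ and the union of $c_{i-1}$ and $c_{i+1}$, the division of that union into the two clusters is uniform, because both are adjacent to $c_i$.
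By Hoeffding's inequality for sampling without replacement~\cite{Hoe63} and a union bound, the largest difference of averages has expectation $O(\sqrt{K/b})$.
This proves Step~2.

\emph{Step 3: $1-\rho_0\le3(1-\alpha_0)+K^{-6}$.}
Let $C$ be the set of ordinary vertices in $c_1$ that are not neighbors of $v$.
Except with probability $O(n^{-1/3}+h/b)$, the vertex $v$ is ordinary, $c_1\ne c_0$, and $|C|\ge b/3$.
Given the ID, coins, and neighbor set of $v$, the IDs in $C$ and in $\mathcal U$ are independent and uniform.
As in Step~2, the averages of all candidate functions over $C$ and over $\mathcal U$ differ by $O(\sqrt{K/b})$ in expectation.
The average of $1-\mask_v(\cdot,\Phi_j(v))$ over $C$ is at most three times its average over $c_1$.
This proves Step~3.

Together, the three steps give $1-\rho_0=O(h\varepsilon/k)\le\varepsilon$, since $h\le\sqrt k$.
\end{proof}

\section{The hard instances}
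\label{sec:instances}

\subsection{Towers and pruning}

Choose blob sizes $s_\ell\in[K^\ell\sqrt n,\,2K^\ell\sqrt n]$ for $0\le\ell\le L$, and $s_*\in[n/8,n/4]$.
They exist because consecutive $(h+1)$st powers in this range have ratio less than $2$.
We define towers and laws $\mu_\ell$ of bundles by a joint recursion on $\ell$.

\begin{definition}[Tower]
Let $A$ be a set of at most $t$ links.
The random \emph{tower} $\cT_\ell(A)$ with \emph{bundle} $A$ has a \emph{top blob} of size $s_\ell$ that contains the lower IDs of $A$.
Each of them lists the corresponding upper ID as a neighbor.
If $\ell\ge1$, then $K$ independent towers of level $\ell-1$ are attached to the top blob.
To \emph{attach} a tower of level $\ell'$ to a blob, called its \emph{host}, draw $A'\sim\mu_{\ell'}$ and $\cT_{\ell'}(A')$, make the upper IDs of $A'$ vertices of the host, and make the links of $A'$ edges.
All other IDs are fresh.
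A tower includes the coins of its vertices.
\end{definition}

The \emph{separate execution} of a set of vertices runs the algorithm on these vertices alone, with unchanged inputs.
Messages to other IDs are lost.
The \emph{contact round} of a tower is the first round in which its separate execution addresses an upper ID of its bundle.
Its \emph{overload round} is the first round by the end of which this execution has sent more than $k^{13}s_\ell$ messages.
Either may be infinite.
For $e\in A$, let $p_\ell(e,A)$ be the probability that the separate execution of $\cT_\ell(A)$ addresses the upper ID of $e$ in a round that is at most $\tau_\ell$ and precedes the overload round.

\begin{definition}[Pruning process]
Let $E_0$ consist of $t$ fresh links.
\emph{Stage} $\ell\ge1$ turns $E_{\ell-1}$ into $E_\ell$ in $t+1$ steps.
A step with current set $A$ draws an independent uniform threshold $\theta\in[t^{-2},2t^{-2}]$ and deletes all $e\in A$ with $p_\ell(e,A)\ge\theta$.
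Once a step deletes nothing, the remaining steps of the stage are idle.
We let $\mu_\ell$ be the law of $E_\ell$ conditioned on $E_\ell\ne\emptyset$.
\end{definition}

Some step of each stage deletes nothing, so $p_\ell(e,E_\ell)\le2t^{-2}$ for all $e\in E_\ell$.
This also holds for $\ell=0$, as $\tau_0=0$.
For a tower of level $\ell$ with bundle drawn from $\mu_\ell$, it follows that
\begin{equation}
\label{eq:pruned}
\Pr[\text{the contact round is at most $\tau_\ell$ and precedes the overload round}]\le2/t .
\end{equation}

\begin{lemma}[Survival]
\label{lem:survival}
For every $\ell\le L$, we have $\Pr[E_\ell\ne\emptyset]\ge1/2$. In particular, $\mu_\ell$ is well defined and $2t$-spread.
\end{lemma}

We prove this by induction in \S\ref{sec:survival}.
In \S\ref{subsec:isolation}, $\ell$ is any level up to which the lemma is already known.

A tower of level $\ell$ has a fixed number $n_\ell\le2(L+1)s_\ell$ of vertices.
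The input graph $G_\ell$ consists of a host of size $s_*$ with $K_*\coloneqq\lfloor n/(2n_\ell)\rfloor$ independent towers of level $\ell$ attached.
We pad it to $n$ vertices by a tree with fresh IDs and maximum degree $D$, and join a leaf of this tree to a host vertex with a fresh ID.
We have $n^{1/5}\le K_*\le\sqrt n$ and $K_*s_\ell\ge n/(8(L+1))$.
With probability $1-o(1)$, $G_\ell$ is connected and has maximum degree $D$.

\subsection{Isolating a tower}
\label{subsec:isolation}

A \emph{system} is either $G_\ell$, or, for $\ell<L$, a tower $\cT_{\ell+1}(Y)$ with a $t$-spread bundle $Y$.
In both cases, a host of some size $s$ has at least $K_2$ towers of level $\ell$ attached.
The overload round of the system is defined with the threshold $k^{13}s$.
Fix one attached tower $C$.
The two \emph{sides} are $C$ and the rest of the system.
\begin{itemize}
\item A \emph{stray} occurs if the separate execution of one side addresses a vertex of the other side that is not an endpoint of the bundle of $C$, or if that of $C$ addresses an upper ID of $Y$.
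\item A vertex is \emph{affected} from the first round in which it receives different messages in the execution of the system and in the separate execution of its side.
\item An \emph{early contact} occurs if, in the execution of the system, the other side addresses a vertex of $C$ before both the contact round of $C$ and the overload round of the system.
\end{itemize}

\begin{lemma}
\label{lem:local}
A stray has probability $O(n^{-6})$.
Suppose that there is no stray and that no message passes between the sides before round $r$.
Then up to round $r+\Delta$ at most $n^{0.08}$ vertices become affected, and while affected they send at most $n^{0.09}$ messages in either execution.
\end{lemma}
\begin{proof}
A separate execution addresses at most $n^2$ numbers.
The IDs that would cause a stray are independent of it, and each is fresh or belongs to a spread set.
So a given number is one of them with probability $O(n/N)$.

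Without a stray, a newly affected vertex is an endpoint of the bundle, or is addressed by an affected vertex in one of the two executions.
Starting from the at most $2t$ endpoints, the count grows by a factor of at most $1+D+2D^2\le n^{7/h}$ per round.
It stays below $2tn^{0.07}\le n^{0.08}$.
Each vertex sends at most $2D^3=O(n^{0.009})$ messages per round.
\end{proof}

\begin{lemma}
\label{lem:early}
An early contact has probability at most $t^{-14}$.
\end{lemma}
\begin{proof}
Fix $r\le k$.
Call a tower \emph{silent} if its contact round exceeds $r$, and let $q$ be the probability of this.
Let $p\le q$ be the probability that $C$ is silent and is addressed from outside by round $r$, before the overload round of the system.
We show that $pq=O(t^{-29})$.
Then $p=O(t^{-14.5})$, and summing over $r$ proves the lemma.

Let $C_1,\ldots,C_{K_2}$ be attached towers.
Draw independent unattached towers $C'_1,\ldots,C'_{K_2}$ with the same law, the \emph{decoys}.
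The union of their bundles is $x$-spread for $x\coloneqq2tK_2$.
Plant it in a list of $\lfloor s/2\rfloor$ links, and use the upper IDs of the list in place of that many ordinary IDs of the host.
With the fresh list $U^\circ$ instead, we would obtain the original system.

First consider the inspection of the host, with $\varepsilon=t^{-120}$, whose coordinator knows the attached towers and performs the standard simulation up to round $r$.
It is light.
Under $U^\circ$, the lower IDs of the list are independent of the inspection.
By Lemma~\ref{lem:insertion}(1), a uniform entry of the list then gives a non-free port with probability at most $3\varepsilon$.
Its lower ID is addressed with probability at most $n^2/N$.
We apply Lemma~\ref{lem:planting}(3) to both events.
In the planted experiment, the expected number of non-free decoy links is $O(xt^{-60})$, and a lower ID of a decoy link is addressed with probability $O(n^{-3})$.
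The other vertices of the decoys have IDs independent of the list, so they too are addressed with probability $O(n^{-3})$.

Now consider a second inspection.
Call the pair $\{C_j,C'_j\}$ \emph{hidden} if both members are silent.
Make everything public except the edge bits of the host and, for each hidden pair, the bit saying which member is attached.
The host contains the upper IDs of both members, so these bits are independent and uniform given the public data.
The coordinator runs each member of a hidden pair separately until a message is addressed to one of its vertices.
From then on it treats that member as attached, and we call the pair \emph{resolved}.
Unless there is a stray or a decoy is addressed, both inspections have the same transcript and every resolution is correct.

By Lemma~\ref{lem:insertion}(2), applied to the links of the hidden pairs, the transcript carries at most
\[
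t^{481}+O(xt^{-30})=O(K_2t^{-29})
\]
bits of information about the hidden bits.
The bit of a resolved pair can be read from the transcript, with total error probability $O(n^{-3})$.
Hence the expected number of resolved pairs is $O(K_2t^{-29})$.
On the other hand, apply Lemma~\ref{lem:planting}(2) to the event that $C'_j$ is silent.
It shows that each pair is resolved with probability at least $pq-n^{-1/5}$.
Thus $pq=O(t^{-29})$.
\end{proof}

Call a tower of level $\ell$ \emph{quiet} if its contact round exceeds $\tau_\ell$ and its overload round exceeds $\tau_{\ell+1}$.
The next lemma is where the message bound enters.

\begin{lemma}
\label{lem:quiet}
A tower of level $\ell$ with bundle drawn from $\mu_\ell$ is quiet with probability at least $1-3\eta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:pruned}, it suffices to show that the overload round $o$ is at most $\tau_{\ell+1}$ with probability at most $2\eta$.
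Suppose otherwise.
Again by~\eqref{eq:pruned}, with probability at least $\eta$ we have $o\le\tau_{\ell+1}$ and the contact round is at least $\min\{o,\tau_\ell+1\}$.
The towers of $G_\ell$ are independent.
Apply Chernoff's bound to this event, and Markov's inequality to Lemmas~\ref{lem:local} and~\ref{lem:early}.
With probability $1-o(1)$, at least $\eta K_*/2$ towers have this property and have neither a stray nor an early contact.

If $G_\ell$ is overloaded by round $\tau_{\ell+1}$, it sends more than $(k+1)n$ messages.
Otherwise, none of these towers exchanges a message with the outside before round $o-\Delta$, where $o$ is its overload round.
By Lemma~\ref{lem:local}, each sends at least $k^{13}s_\ell-n^{0.09}$ messages in the execution on $G_\ell$.
The total is at least
\[
\eta K_*k^{13}s_\ell/4\ge k^3n/(32(L+1))>(k+1)n .
\]
So the algorithm fails on $G_\ell$ with probability $1-o(1)$, a contradiction.
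\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Lemma~\ref{lem:survival}]
Fix an attached tower of $G_L$.
With probability $1-o(1)$, the graph is a valid input, and the tower is quiet and has neither a stray nor an early contact.
In that case, either $G_L$ is overloaded by round $\tau_L$, or no message passes between the tower and the rest of the graph up to round $\tau_L$.
If $T+1\le\tau_L$, both alternatives mean that the execution is unsuccessful.
Hence $T\ge\tau_L=\Omega((\log n/\log k)^{3/2})$.
\end{proof}

\section{Survival of the bundles}
\label{sec:survival}

Lemma~\ref{lem:survival} is trivial at level $0$.
In this section we assume it up to level $\ell<L$ and prove it at level $\ell+1$.

\subsection{Simulating one stage with little information}

Let $Y^{(0)}\supseteq\cdots\supseteq Y^{(t)}$ be the current sets in the steps of stage $\ell+1$ of a pruning process.
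Each is $t$-spread.
A \emph{session} consists of $K_1$ \emph{runs} for each $i$, hence of $R\le t^{12}$ runs in all.
A run is the separate execution of a sample of $\cT_{\ell+1}(Y^{(i)})$, up to round $\tau_{\ell+1}$ and stopped before its overload round.

The samples are coupled as follows.
Divide the $K$ attached towers into $K_1$ groups of $K_2$.
The \emph{pool} of a group is a set of $\lfloor s_{\ell+1}/(2K_1)\rfloor$ IDs of the host, consisting of the upper IDs of the group's bundles and of fresh IDs.
The groups, each with its pool, are independent and identically distributed.
The session draws the first group once, including its pool and all coins of its towers, and independently of the pruning process.
Everything else is drawn anew for each run, including the clusters, edge bits, and coins of the host.

\begin{lemma}
\label{lem:estimate}
For $e\in Y^{(i)}$, let $\hat p(e)$ be the fraction of the runs of step $i$ that address the upper ID of $e$.
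Given the pruning process, $\E|\hat p(e)-p_{\ell+1}(e,Y^{(i)})|\le2t^{-5}$.
\end{lemma}
\begin{proof}
Let $X$ indicate this event in one run.
The conditional expectations of $X$ given the individual groups are, after centering, orthogonal projections of $X$ onto mutually orthogonal subspaces.
Their variances are equal, so each is at most $1/K_1$.
Given the first group, the $K_1$ runs are independent.
The expected error is therefore at most $2K_1^{-1/2}$.
\end{proof}

This lemma relies on private coins: shared coins could not be fixed in one group and redrawn in the others.

\paragraph*{A two-party protocol}
Let Bob hold one tower of the first group, with bundle $A$, and let Alice hold the rest.
Each player can compute the separate execution of their own side, and so can tell which of their vertices are affected.
They simulate a round as follows.
\begin{enumerate}
\item Bob reports how many messages his side sends. Alice ends the run if this is the overload round.
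\item Each player passes on the messages that their affected vertices address to IDs outside their side.
\item Each player passes on the messages that their unaffected vertices address to the far endpoint of a link leaving their side. Among the global messages to one address, only the $\gamma$ smallest are passed on.
\item Bob says which of the messages passed to him are addressed to his vertices.
\end{enumerate}
A run is cut off if it would use more than $n^{0.1}$ bits.
Let $\sigma$ be the transcript of the whole session.

Call a tower of the first group \emph{good} if it is quiet and has no stray or early contact in any run.
By \S\ref{subsec:isolation}, this fails with probability at most $3\eta+R(t^{-14}+O(n^{-6}))\le4\eta$.
If Bob's tower is good, no message passes between the sides up to round $\tau_\ell$.
By Lemma~\ref{lem:local}, no run is then cut off, and all runs are simulated exactly.

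We record two facts about Alice.
First, she needs only the numbers $|A|$ and $|Y^{(i)}|$ and the set of pairs (host endpoint, far endpoint) of the links in $A\cup Y^{(i)}$.
She need not know which pair belongs to which set, because all these host endpoints are placed in random clusters in every run.
Second, for each pair she can count the runs in which its far endpoint is the address of a passed message and is not a vertex of Bob.
If Bob's tower is good, the resulting fraction is $\hat p(e)$ for $e\in Y^{(i)}$ and $0$ for the links of $A$.

\begin{lemma}
\label{lem:session}
$I(A;\sigma)\le t/k$.
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_{K_2}$ be the bundles of the first group, and let $\sigma_j$ be the transcript when Bob holds tower $j$.
We bound the information about all these bundles together and then divide by $K_2$.

\emph{The inspection.}
We inspect the top blobs of these $K_2$ towers, with $\varepsilon=\eta$, and the $R$ hosts, with $\varepsilon=t^{-120}$.
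The hidden links are those of $A_1,\ldots,A_{K_2}$.
Everything except these links and the edge bits of the inspected blobs is public.
This includes the pruning process, and the pool and the vertex sets of the blobs as unordered sets.
The coordinator proceeds as follows.
\begin{enumerate}
\item It performs the standard simulation of the separate execution of each tower $j$ up to round $\tau_{\ell+1}$. If the tower is overloaded, it opens the whole top blob.
\item It simulates each run, using the standard simulation on the host. An unaffected vertex of top blob $j$ repeats its messages from~(1), and a vertex is opened when it becomes affected. If more than $n^{0.08}$ vertices of this blob become affected in a run, it opens the whole blob.
\item For each run and each $j$, it obtains the separate execution of the side opposite to tower $j$, over the rounds of that run. Unaffected vertices repeat their messages from~(2), and affected vertices are opened. It abandons this attempt if more than $n^{0.08}$ openings are needed.
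\end{enumerate}
The inspection is light on every host.
It is light on top blob $j$ until that blob is opened entirely, which does not happen if tower $j$ is good.
For a good tower $j$, the coordinator also knows all messages and all affected vertices on both sides.
As there is no stray, it can recognize the messages of item~3 of the protocol from the public vertex sets and $Y^{(i)}$.
So it can compute a string $\tilde\sigma_j$ that equals $\sigma_j$ with probability at least $1-4\eta$.

\emph{Information given an array.}
Let $m\coloneqq tk^2$.
Form an $m$-array $V_j$ for each $A_j$ as follows.
The lower IDs of its fillers are drawn from the first $\lfloor s_\ell/2\rfloor$ fresh IDs of top blob $j$.
The upper IDs are drawn from the first $\lfloor s_{\ell+1}/(4K_1)\rfloor$ fresh IDs of the pool.
All draws are uniform and without repetition.
The pairs $(A_j,V_j)$ are then independent, and each has the law in Lemma~\ref{lem:dilution}.
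We add the arrays to $\cP$, although the coordinator does not use them.
Given the arrays, the remaining public data are independent of the bundles, since the IDs of a filler and those of a true link enter the vertex sets in the same way.

Consider a filler of $V_j$.
Apply Lemma~\ref{lem:insertion}(1) to top blob $j$, with the fresh IDs of the pool as the list, and with the inspection stopped just before that blob would be opened entirely.
The port of the filler there is non-free with probability at most $4\eta+3\eta$.
Apply it also to each host, with the fresh IDs of top blob $j$ as the list.
The port there is non-free with probability at most $5K_1t^{-120}$.
In total, the filler is non-free with probability at most $8\eta$.
By the independence above and Lemma~\ref{lem:insertion}(2),
\begin{align*}
\sum_jI(A_j;\tilde\sigma_j\mid V_j)
&\le I(A_1,\ldots,A_{K_2};\Pi\mid\cP)\\
&\le K_2t/k^2+Rt^{481}+4mK_2\sqrt{8\eta}+1\ \le\ 2K_2t/k^2 .
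\end{align*}
Choose $j$ with $I(A_j;\tilde\sigma_j\mid V_j)\le2t/k^2$.
The pair $(A_j,\sigma_j)$ has the law of $(A,\sigma)$.

\emph{Removing the array.}
Given $A_j$, the fresh IDs $X_1,X_2,\ldots$ available for the fillers are independent.
Each is selected for $V_j$ with probability at most $n^{-0.49}$, and the selection is independent of the session.
By the chain rule,
\[
I(V_j;\sigma_j\mid A_j)\le n^{-0.49}\sum_iI(X_i;\sigma_j\mid A_j,X_{<i})\le n^{-0.49}H(\sigma_j)\le n^{-1/3},
\]
as $\sigma_j$ has at most $Rn^{0.1}$ bits.
Let $(A,V,\sigma)$ be a triple in which the array $V$ is independent of $\sigma$ given $A$.
By Pinsker's inequality, it can be coupled with $(A_j,V_j,\tilde\sigma_j)$ so that they differ with probability at most $5\eta$.
Given the array, the bundle has at most $2^{2m}$ possible values.
Conditioning on whether the triples differ therefore gives
\[
I(A;\sigma\mid V)\le2t/k^2+1+10\eta m=O(t/k^2).
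\]
Lemma~\ref{lem:dilution} with $x=2t$ now yields $I(A;\sigma)=O(t\log n/k^2)\le t/k$.
\end{proof}

\subsection{Separating two bundles}

\begin{proof}[Proof of Lemma~\ref{lem:survival} at level $\ell+1$]
Let $(Y_a)$ and $(Z_a)$ be independent pruning processes.
Write each link of $Y_0$ as a pair (lower ID, upper ID), and each link of $Z_0$ as a pair (upper ID, lower ID).
Alice receives the unordered set $\mathcal W$ of these $2t$ pairs and the thresholds of both processes.
Given her input, the division of $\mathcal W$ into $Y_0$ and $Z_0$ is uniform among $\binom{2t}{t}$ possibilities.
Bob knows both processes.

For $a=1,\ldots,\ell+1$, they hold two sessions, each with new private randomness.
In the first, Bob's bundle is $Z_{a-1}$, the hosts contain the first entries of the pairs, and they simulate stage $a$ of $Y$.
In the second, Bob's bundle is $Y_{a-1}$, the hosts contain the second entries, and they simulate stage $a$ of $Z$.
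In every step that is not idle, Alice deletes the pairs whose counted fraction reaches the threshold.
She knows which pairs she has deleted from each process, so she knows the unions and the sizes that she needs.
They stop after a stage in which she has deleted $t$ pairs from one process, and she then outputs the corresponding division.

Compare this with the \emph{ideal} sessions, which always use the true current sets.
An ideal session is defined whenever Bob's bundle is nonempty.
Given this event, his bundle has law $\mu_{a-1}$ and is independent of the other process.
So Lemmas~\ref{lem:estimate} and~\ref{lem:session} apply, with $a-1$ in place of $\ell$.
The actual and ideal sessions agree unless one of Bob's towers is not good, or a threshold lies between some $\hat p(e)$ and the true probability.
The threshold of a step is independent of both numbers and has density at most $t^2$.
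The probability of a disagreement is therefore at most
\[
2L\bigl(4\eta+(t+1)\,t\cdot2t^{-5}\cdot t^2\bigr)=o(1).
\]
If the sessions agree and $Y_{\ell+1}=\emptyset$, Alice outputs the correct division.

It remains to show that this is unlikely.
For one session, let $\beta(\sigma\mid A)$ be the probability, over Bob's tower with bundle $A$, that he speaks as in $\sigma$ when Alice does.
Let $\bar\beta(\sigma)$ be its average over $A\sim\mu_{a-1}$, and put $\zeta\coloneqq\beta(\sigma\mid A)/\bar\beta(\sigma)$.
If $A$ is drawn independently of $\sigma$, then $\zeta$ has mean $1$.
For an ideal session, \eqref{eq:dv} and Lemma~\ref{lem:session} thus give
\[
\E\log(1+\zeta)\le I(A;\sigma)+1\le t/k+1 .
\]
There are at most $2L\le2\sqrt k$ sessions.
By Markov's inequality, the product of $1+\zeta$ over the ideal sessions exceeds $2^t$ with probability $o(1)$.

Finally, consider a reference experiment in which Bob draws a new independent bundle from $\mu_{a-1}$ for each session.
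There the transcript is independent of the division given Alice's input, so she is correct with probability at most $1/\binom{2t}{t}$.
Given both inputs, the probability of a transcript is a factor for Alice times a factor for Bob.
The actual and reference probabilities therefore have ratio $\prod\zeta$, the product being over the sessions.
Alice's output is determined by her input and the transcript.
Hence
\[
\Pr\Bigl[\text{Alice is correct and }\prod\zeta\le2^t\Bigr]\le2^t\Big/\binom{2t}{t}=o(1).
\]
The three bounds together give $\Pr[Y_{\ell+1}=\emptyset]=o(1)$.
\end{proof}

\section{Conclusion}

With private coins and IDs from $[n^{10}]$, no algorithm with standard capacity constructs an \ST or a \WFT in $O(\log n)$ rounds with $n\polylog n$ messages.
The trade-off is not yet tight.
For a \WFT and $n\polylog n$ messages, the number of rounds lies between $\Omega((\log n/\log\log n)^{3/2})$ and the $O(\log^2n)$ of~\cite{CCM25}.
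The exponent $3/2$ comes from Lemma~\ref{lem:insertion}, whose trees have about $d^h$ nodes and so require clusters of size $k^{\Theta(h)}$.
Proving that lemma for clusters of size $k^{O(1)}$ is a natural route toward the exponent $2$.
We also leave open the cases of shared randomness and of an ID range of size $O(n)$.

\appendix
\section{Proofs of the tools}
\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:planting}}
\begin{proof}
Let $\hat A$ be the set of planted pairs (position, link), and let $\hat A'$ be an independent copy.
Given $\hat A$, the density of $U$ with respect to $U^\circ$ is $f_{\hat A}(U)=\prod_{(i,e)\in\hat A}|\Lambda|\,1_{U_i=e}$.
In $L^2(U^\circ)$, the inner product of $f_{\hat A}$ and $f_{\hat A'}$ is $|\Lambda|^{|\hat A\cap\hat A'|}$ if the two sets agree at all common positions, and $0$ otherwise.
A fixed set of $j\le x$ pairs lies in $\hat A'$ with probability at most $(x/|\Lambda|)^j(2/m)^j$.
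Hence
\[
M_j\coloneqq|\Lambda|^j\,\E\binom{|\hat A\cap\hat A'|}{j}\le\binom xj\Bigl(\frac{2x}{m}\Bigr)^j\le\frac{\xi^j}{j!}.
\]
Let $f\coloneqq\E f_{\hat A}$, $f_{\mathcal E}\coloneqq\E[1_{\mathcal E}f_{\hat A}]$, and $f_i\coloneqq\E[1_{i\text{ is a position of }A}\,f_{\hat A}]$.
Expanding the squares gives
\[
\|f\|^2\le\sum_{j\ge0}M_j\le e^\xi,\qquad
\|f_{\mathcal E}-\Pr[\mathcal E]\|^2\le\sum_{j\ge1}M_j\le e^\xi-1,\qquad
\sum_i\|f_i\|^2\le\sum_{j\ge1}jM_j\le\xi e^\xi .
\]
Jensen's inequality gives $\KL(U\|U^\circ)\le\log\|f\|^2\le2\xi$, which is~(1).
The Cauchy--Schwarz inequality gives~(2), since $e^\xi-1\le2\xi$.
It also bounds the expectation in~(3) by $\sum_i\langle f_i,g_i\rangle\le\sqrt{e\xi}\sqrt{\varphi m}\le3x\sqrt\varphi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dilution}}
\begin{proof}
Let $\pi$ be the uniform law on $\Lambda$.
For a law $\nu$ on $\Lambda$, let $\mathrm{JS}(\nu)$ be the mutual information between a fair bit and a sample drawn from $\nu$ or from $\pi$ according to that bit.
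We first show that
\begin{equation}
\label{eq:js}
\KL(\nu\|\pi)\le O(\log n)\,\mathrm{JS}(\nu).
\end{equation}
In natural units, the two quantities are $\E_\pi\phi(\nu/\pi)$ and $\E_\pi\psi(\nu/\pi)$.
Here $\phi$, $\psi$, and their derivatives vanish at $1$, with $\phi''(y)=1/y$ and $\psi''(y)=1/(2y(1+y))$.
Thus $\phi\le8\psi$ on $[0,3]$.
For $3\le y\le|\Lambda|$, convexity gives $\psi(y)\ge\psi(3)y/3$, while $\phi(y)\le y\ln|\Lambda|$.
This proves~\eqref{eq:js}.

We may assume that all random choices used to form $V$ from $A$ are independent of $(A,\sigma)$.
Let $U$ be the planted list, and let $\omega\in\{0,1\}^m$ record the orders of the pairs.
The variables $(\omega,V)$ are in bijection with $\omega$, $U$, and the $m$ further fresh links.
By Lemma~\ref{lem:planting}(1), it follows that $m-H(\omega\mid V)\le\KL(U\|U^\circ)\le4x^2/m$.
Moreover, $I(\omega;\sigma\mid V)\le I(A;\sigma\mid V)$. Therefore
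\[
m-H(\omega\mid V,\sigma)\le I(A;\sigma\mid V)+4x^2/m .
\]
Let $\nu_i$ be the law of $U_i$ given $(U_{<i},\sigma)$.
The variables $(V,\omega_{<i})$ determine $U_{<i}$ and the first entry of pair $i$.
So $H(\omega_i\mid V,\sigma,\omega_{<i})\le1-\E\,\mathrm{JS}(\nu_i)$, and the left side above is at least $\sum_i\E\,\mathrm{JS}(\nu_i)$.
On the other hand,
\[
\sum_i\E\,\KL(\nu_i\|\pi)=m\log|\Lambda|-H(U\mid\sigma)\ge I(U;\sigma)\ge I(V;\sigma).
\]
The lemma follows from~\eqref{eq:js} and $I(A;\sigma)\le I(V;\sigma)+I(A;\sigma\mid V)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}
\begin{proof}
Given the first $j-1$ coordinates, let $r_j$ and $p_j$ be the probabilities that coordinate $j$ is $1$, under the law of $X$ and under the uniform law on $S$, respectively.
By the chain rule, $\sum_j\E\,\KL(r_j\|\tfrac12)=\beta$ and $\sum_j\E\,\KL(r_j\|p_j)=\beta-\log(2^{d'}/|S|)\le\beta$.
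The inequalities of Pinsker and Cauchy--Schwarz give $\sum_j\E|p_j-\tfrac12|\le2\sqrt{\beta d'}$.
Let $p\in\{p_j,1-p_j\}$ correspond to the value that $X_j$ takes.
Then $n_j(X^j)/n_j(X)=(1-p)/p$, and $1-\min\{1,(1-p)/p\}\le4|p-\tfrac12|$.
Summing over $j$ proves the lemma.
\end{proof}

\end{document}
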